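\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\gap}{\mathrm{gap}}

\title{Limits of Membership Inference against\\ Noise-Free Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One real number can encode a whole training set, so general upper bounds on membership inference require the trained model to be randomized or rounded. We bound every attack against the exact real-valued output of empirical risk minimization. Suppose that each of the $p$ features has conditional density at most $\phi$, the number of classes is bounded, and the loss is a polynomial of degree $D$, convex or not. If an algorithm returns a strict local minimizer or a nondegenerate stationary point with $d$ parameters from $n$ records, the optimal membership advantage is $O(\sqrt{dD\log(npD\phi)/n})$. The bound involves no condition number, no norm, and no restriction on how the point is selected. When $\phi$ exceeds a fixed polynomial in $n$, $p$ and $D$, a matching attack shows that the worst-case sample size at which membership inference fails is $\Theta(dD\log\phi)$. The upper bound also holds for exact answers to $d$ adaptively chosen polynomial queries. For general smooth losses we prove a bound that is logarithmic in a singular value computable after training. We control that singular value for logistic regression and for the last iterate of gradient descent on a regularized generalized linear model.
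\end{abstract}

\section{Introduction}\label{sec:intro}

Membership inference asks whether a given record was used to train a given model \citep{homer,shokri,yeom}. It is the usual measure of what a model discloses about its training set, and its limits are best understood for averages. When $d$ empirical means of $n$ records are published, the advantage of the best attack is of order $\sqrt{d/n}$ in the standard models \citep{sankararaman}. This suggests a general rule: a model with far fewer parameters than records should not reveal which records were used.

For arbitrary algorithms the rule is false, because the digits of one parameter can hold the dataset. Existing proofs therefore modify the algorithm or specialize it. One can add noise \citep{yeom}, or round each parameter to $b$ bits and take a union bound over $2^{db}$ outputs \citep{dwork}. One can also restrict attention to statistics that obey a central limit theorem \citep{aubinais,leemann}. Uniform convergence does not apply, since an attack may be any measurable function of the model. To our knowledge, no finite-sample bound with explicit dependence on $d$ has been published for the exact minimizer of a general empirical risk.

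Does the rule hold for empirical risk minimization itself, with no noise, no rounding and no convexity? We settle this question for polynomial losses on data with bounded conditional densities. The rule holds, but each parameter counts as $\Theta(D\log\phi)$ bits, where $D$ is the degree and $\phi$ is a polynomially large density bound.

The proof uses the randomness of the data in place of added noise. The output $W\in\R^d$ solves $d$ equations
\[
  \Psi(W,S):=\frac1n\sum_{i=1}^n\nabla_w\ell(W,Z_i)=0 .
\]
We solve the same equations for $d$ well-chosen coordinates of the dataset and change variables from those coordinates to $W$. This gives a union bound over the continuum of outputs, in which each output is weighted by a ratio of two Jacobian determinants. The ratio can be arbitrarily large. For polynomial losses we bound its integral by the expected number of roots of an auxiliary Gaussian system, which B\'ezout's theorem controls.

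\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A noise-free bound for polynomial losses} (Theorem~\ref{thm:poly}). For any regular root of the estimating equations, any attack and a bounded number of classes, with high probability
\[
  \bigl|\sqrt{\TPR}-\sqrt{\FPR}\bigr|
  =O\Biggl(\sqrt{\frac{\log B+dD\log(npD\phi)}{n}}\Biggr),
\]
where $B$ bounds the number of roots. The resulting advantage bound extends to degenerate strict local minimizers and to adaptive queries (Corollaries~\ref{cor:erm} and~\ref{cor:adaptive}).

\item \textbf{A matching attack} (Theorem~\ref{thm:lower}). For polynomially large $\phi$, there is a strongly convex problem on which an attack has advantage $0.9$ whenever $n\le dD\log\phi/28$.

\item \textbf{A certificate for smooth losses} (Theorem~\ref{thm:smooth}). Without polynomial structure, the cost per parameter is logarithmic in the smallest singular value of $\partial\Psi/\partial S$. We bound that singular value in two standard cases (Corollaries~\ref{cor:logistic} and~\ref{cor:gd}).
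\end{itemize}

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:results} states the results with proof sketches, and Section~\ref{sec:discussion} discusses their scope. The full proofs are in Appendices~\ref{app:change}--\ref{app:lower}, and Appendix~\ref{app:external} lists the results that we quote.

\section{Related work}\label{sec:related}

Four lines of work are relevant.

\paragraph{Limits of membership inference.}
\citet{sankararaman} computed the power of the likelihood-ratio attack on allele frequencies, and \citet{murakonda} extended the calculation to Bayesian networks. \citet{tan} study Gaussian linear regression. \citet{leemann} analyze stochastic gradient steps, including noiseless ones, through a normal approximation. The closest work is that of \citet{aubinais}, who prove an $O(n^{-1/2})$ bound for any function of an empirical mean, with a constant that depends on the law and dimension of the averaged statistic. The minimizer of a polynomial loss is such a function, but the statistic is the vector of all $\binom{p+D}{D}$ empirical moments. Our bound depends on the number of released parameters, and only logarithmically on $p$. \citet{song} and \citet{abbe} show how low-order digits of parameters or gradients can carry training data, and our lower bound exploits the same effect.

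\paragraph{Generalization after arbitrary post-processing.}
A bound on every membership attack is a form of the robust generalization of \citet{cummings}. The standard sufficient conditions are differential privacy, bounded description length \citep{dwork}, and sample compression \citep{cummings}. An exact minimizer of a smooth loss generally satisfies none of them, and its mutual information with the dataset is typically infinite. \citet{bu} use the information about a single record instead. That quantity can be finite, but it must still be bounded for each algorithm.

\paragraph{Noiseless privacy.}
The idea that uncertainty about the other records can replace added noise is developed by \citet{duan}, \citet{bhaskar} and \citet{bassily}. Their guarantees protect each individual record, which is stronger than our conclusion, and they concern statistics such as sums and histograms. Our density assumption is a conditional version of the one used in smoothed analysis by \citet{beier}.

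\paragraph{Change of variables.}
Recovering a random input from the optimality condition is the basis of the privacy analysis of objective perturbation \citep{chaudhuri}. \citet{watkins} carry that argument to a finite gradient-descent iterate by bounding the smallest singular value of its Jacobian, and Corollary~\ref{cor:gd} uses their bound. Lemma~\ref{lem:exchange} is a form of the Kac--Rice formula \citep{azais}, and formulas of this type give the density of an M-estimator \citep{skovgaard,almudevar}. Relating a volume to an expected number of roots is a standard device of integral geometry \citep{edelman}. Lemma~\ref{lem:smallball} is a small-ball estimate in the spirit of \citet{carbery}, proved by comparing consecutive derivatives as in \citet{kane}.

\section{Setup}\label{sec:setup}

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm of a tensor. For a matrix $A$ with $d$ rows, $\sigma_d(A):=\min_{\|v\|=1}\|A^\top v\|$. A zero of a $C^1$ map $\R^d\to\R^d$ is \emph{regular} if the Jacobian is invertible there.

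A record is a pair $Z=(X,Y)$. Its continuous part $X$ lies in $[-1,1]^p$, and its side part $Y$, usually a class label, lies in a Polish space. The dataset $S=(Z_1,\dots,Z_n)$ consists of independent draws from a law $P$. A \emph{coordinate} of $S$ is one of the $np$ entries of $X_1,\dots,X_n$.

\begin{assumption}[Bounded conditional densities]\label{ass:density}
Given $Y$ and the other entries of $X$, each entry of $X$ has a density bounded by $\phi\ge1$.
\end{assumption}

The assumption holds when arbitrary features are measured with independent errors that are uniform on an interval of length $1/\phi$. It also holds, with $\phi=c+1$, if the conditional log-density of $X$ is $c$-Lipschitz on the cube, as it is for a truncated Gaussian.

Let $\Phi(x)$ be the vector of all monomials in $x\in\R^p$ of degrees $1,\dots,D$.

\begin{assumption}[Polynomial estimating equations]\label{ass:poly}
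The side part takes $K$ values, and $\Psi(w,S)=\frac1n\sum_i\psi(w,Z_i)\in\R^d$ with
\[
  \psi(w,(x,y))=b_y(w)+A_y(w)\Phi(x),
\]
where $b_y$ and $A_y$ are $C^1$ on $\R^d$. For every probability vector $\pi$ and all real vectors $m_1,\dots,m_K$, the map $w\mapsto\sum_y(\pi_yb_y(w)+A_y(w)m_y)$ has at most $B\ge1$ regular zeros.
\end{assumption}

A real-valued response is an entry of $X$, so regression and unsupervised problems have $K=1$. If $\psi$ is a polynomial of degree $D'\ge1$ in $w$, B\'ezout's theorem allows $B=(D')^d$. Examples include least squares, principal components, phase retrieval, tensor decomposition, and networks with polynomial activations under the square loss. We call a regular zero of $\Psi(\cdot,S)$ a \emph{regular root}.

\subsection{The attack}

An algorithm is any measurable, possibly randomized, map $S\mapsto W\in\R^d$. An attack is a Borel function $\alpha(w,z)\in[0,1]$, the probability of declaring $z$ a member when the model is $w$. It may depend on $P$ and on the algorithm. Its true- and false-positive rates are
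\[
  \TPR(w,S):=\frac1n\sum_{i=1}^n\alpha(w,Z_i),\qquad
  \FPR(w):=\E_{Z\sim P}\,\alpha(w,Z).
\]
We measure its success by
\[
  \gap(w,S):=\bigl|\sqrt{\TPR(w,S)}-\sqrt{\FPR(w)}\bigr|,\qquad
  \Adv(W):=\sup_\alpha\E\bigl[\TPR(W,S)-\FPR(W)\bigr].
\]
The advantage is the total variation distance between $(W,Z_I)$ and $(W,Z')$, where $I$ is a uniform index and $Z'$ is a fresh record. We have $|\TPR-\FPR|\le2\,\gap$ and $\TPR\le2\,\FPR+2\,\gap^2$. The second inequality is informative at the low false-positive rates emphasized by \citet{carlini}.

\section{Main results}\label{sec:results}

We begin with polynomial losses, then give the matching attack, and finally treat general smooth losses.

\subsection{Polynomial losses}

\begin{theorem}[Exact roots of polynomial estimating equations]\label{thm:poly}
Let Assumptions~\ref{ass:density} and~\ref{ass:poly} hold, and set
\begin{equation}\label{eq:Lambda}
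  \Lambda:=\log B+KdD\log(4npD\phi).
\end{equation}
For every algorithm, every attack and every $\beta\in(0,1)$,
\[
  \Pr\Biggl[W\text{ is a regular root and }\gap(W,S)>8\sqrt{\frac{\Lambda+\log(4/\beta)}{n}}\Biggr]\le\beta .
\]
Consequently $\Adv(W)\le16\sqrt{(\Lambda+3)/n}+\Pr[W\text{ is not a regular root}]$.
\end{theorem}

The coefficients of $\psi$, the norm of $W$ and the conditioning of the Jacobian do not appear. The algorithm may choose among the roots with the aim of helping the attacker. With high probability, an attack whose false-positive rate is $O(\Lambda/n)$ flags only $O(\Lambda)$ training records.

\begin{proof}[Proof sketch]
The equations have the form $b(w)+A(w)m(S)=0$, where $m(S)$ is the vector of empirical moments. Possible outputs at which $A(w)$ has rank $r$ lie on countably many $r$-dimensional charts. On each chart we orthonormalize the equations and exchange the output for the $r$ coordinates whose Jacobian minor is largest. That minor dominates every minor formed from the untouched records, which gives it a bounded negative second moment. What remains is the integral of the Jacobian determinant in $w$. This determinant is a polynomial of degree $r$ in $m$, so its maximum is comparable to its average over a Gaussian $m$. By the Kac--Rice formula, the integral of that average is comparable to an expected number of roots, which is at most $B$.
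\end{proof}

The bound is uniform over the equations, so it passes to limits. This gives the next two results.

\begin{corollary}[Empirical risk minimization]\label{cor:erm}
Let Assumption~\ref{ass:density} hold with $K$ labels. For each $y$, let $\ell(w,(x,y))$ be a polynomial of degree at most $D$ in $x$ and at most $D+1$ in $w$. Suppose that $W$ is almost surely a strict local minimizer or a nondegenerate stationary point of the empirical risk. Then $\Adv(W)\le16\sqrt{(\Lambda+3)/n}$, with $B=D^d$ in \eqref{eq:Lambda}.
\end{corollary}

\begin{corollary}[Exact answers to adaptive queries]\label{cor:adaptive}
Let Assumption~\ref{ass:density} hold with $K$ labels. An analyst asks $d$ queries $f_j(x,y)$, each a polynomial of degree at most $D$ in $x$, and receives $W_j=\frac1n\sum_if_j(Z_i)$. Each query may be any Borel function of the earlier answers. Then the transcript satisfies $\Adv(W)\le16\sqrt{(\Lambda+3)/n}$, with $B=1$ in \eqref{eq:Lambda}.
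\end{corollary}

For example, take any full-batch first-order method with $d_0$ parameters and a loss that is polynomial in $x$. Publishing all of its first $T$ iterates is covered with $d=d_0T$.

\subsection{A matching attack}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n,d,D\ge1$ and $\phi\ge(10n)^4$, and put $\lambda:=dD\log\phi$. Let $k$ be an integer with $2\le k\le10n$ and $\log\binom{n+k}{k}\le\lambda/8$. There are a law on $[-1,1]^k$ satisfying Assumption~\ref{ass:density} and a polynomial map $q$ of degree at most $D$ such that the empirical minimizer of $\ell(w,x)=\frac12\|w\|^2-\langle w,q(x)\rangle$ over $\R^d$ satisfies
\[
  \Adv(W)\ge\sqrt{\frac{k}{40n}}\quad\text{if }k\le n,
  \qquad\qquad
  \Adv(W)\ge0.9\quad\text{if }k=10n .
\]
The choice $k=10n$ is admissible whenever $n\le\lambda/28$.
\end{theorem}

\begin{proof}[Proof sketch]
Each record is a noisy copy of one of $k$ types. A polynomial of degree $D$ shrinks noise of size $1/\phi$ to about $\phi^{-D/2}$. Every parameter is then a linear hash of the histogram of types, accurate to about $D\log\phi$ bits, and the $d$ hashes determine the histogram.
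\end{proof}

\begin{remark}[The threshold]
Suppose that $K=1$ and $\phi\ge\max\{10n,p,D\}^4$. Then $\Lambda\le3\lambda$ in Corollary~\ref{cor:erm}, so every instance has advantage $O(\sqrt{\lambda/n})$. Some instance has advantage $0.9$ when $n\le\lambda/28$. The worst-case threshold is therefore $n=\Theta(dD\log\phi)$. For $16\log(en)\le\lambda\le n$, the largest admissible $k$ is at least a constant times $\lambda/\log(e+n/\lambda)$. In that range the two bounds on the advantage differ by a factor $O(\sqrt{\log(e+n/\lambda)})$.
\end{remark}

\subsection{Smooth losses}

The next result applies to any smooth system that defines the output. For a stationary point, $\Psi$ is the empirical gradient. For a differentiable algorithm $\mathcal A$, one can take $\Psi(w,S)=w-\mathcal A(S)$. We write $x\in\R^{np}$ for the list of coordinates of $S$.

\begin{theorem}[Singular-value certificate]\label{thm:smooth}
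Let Assumption~\ref{ass:density} hold, and let $\Psi(w,S)\in\R^d$ be Borel and $C^1$ in $(w,x)$. Fix $R\ge1$ and $0<\tau\le L$. Suppose that for $\|w\|\le R$ and $x\in[-1,1]^{np}$, we have $\|\partial_w\Psi\|\le L$ and $\partial_x\Psi$ is $L$-Lipschitz in $x$. Set
\[
  \mathcal G:=\bigl\{\Psi(W,S)=0,\ \|W\|\le R,\ \sigma_d(\partial_x\Psi(W,S))\ge\tau\bigr\},
  \qquad
  \Lambda_\tau:=d\log\frac{4\phi R(np)^4L^2}{\tau^2}.
\]
For every algorithm, every attack and every $\beta\in(0,1)$,
\[
  \Pr\Biggl[\mathcal G\text{ and }\gap(W,S)>2\sqrt{\frac{\Lambda_\tau+\log(2/\beta)}{n}}\Biggr]\le\beta .
\]
Consequently $\Adv(W)\le4\sqrt{(\Lambda_\tau+2)/n}+\Pr[\mathcal G^c]$.
\end{theorem}

The event $\mathcal G$ can be checked after training. No bound on the number of stationary points is needed.

\begin{corollary}[Logistic regression]\label{cor:logistic}
Let Assumption~\ref{ass:density} hold with $p=d$ and $Y\in\{\pm1\}$, and fix $\mu\in[0,1]$ and $R\ge1$. Let $\mathcal H$ be the event that $W$ minimizes
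\[
  \frac1n\sum_i\log\bigl(1+e^{-Y_i\langle w,X_i\rangle}\bigr)+\frac\mu2\|w\|^2,
\]
that $\|W\|\le R$, and that $Y_i\langle W,X_i\rangle\le0$ for some $i$. The last condition is automatic for a minimizer when $\mu=0$. Then
\[
  \Adv(W)\le O\Bigl(\sqrt{d\log(2ndR\phi)/n}\Bigr)+\Pr[\mathcal H^c].
\]
\end{corollary}

In the last example only the response needs a density. The covariates may be discrete.

\begin{corollary}[Last iterate of gradient descent]\label{cor:gd}
Let the record be $(X,V)$, where the response $X\in[-1,1]$ satisfies Assumption~\ref{ass:density} and the side part $V\in\R^d$ has $\|V\|\le1$. Fix $\mu,s\in(0,1]$. Let $W$ be the $T$-th iterate of gradient descent, with step size $1/2$ and started at the origin, on
\[
  \frac1n\sum_i\bigl(\log\cosh\langle V_i,w\rangle-X_i\langle V_i,w\rangle\bigr)+\frac\mu2\|w\|^2 .
\]
For every $T\ge1$ with $T(1-\mu/2)^{T-1}\le\mu^2/2$,
\[
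  \Adv(W)\le O\Biggl(\sqrt{\frac dn\log\frac{2n\phi}{\mu s}}\Biggr)
  +\Pr\Bigl[\tfrac1n\textstyle\sum_iV_iV_i^\top\not\succeq s^2I\Bigr].
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to description length and compression}

Our proofs combine features of two classical arguments. As in sample compression, $d$ data-dependent records are set aside. As in description length, the output is charged a finite number of bits against the remaining records. Here, however, the output is neither a function of the records set aside nor finitely describable.

Rounding to $b$ bits gives advantage $O(\sqrt{db/n})$ with no assumption on the data, and this is the better bound when $b$ is small. Our results show that the leakage of an exact solution stops growing with $b$, and they locate the precision at which it stops.

\subsection{The role of the assumptions}

Theorem~\ref{thm:lower} with $d=1$ shows that neither the density bound nor the degree bound can be dropped. If either $\phi$ or $D$ is unrestricted, one parameter gives advantage $0.9$ at every sample size. Some isolation of the solution is also necessary, since every point of $\R^d$ minimizes the zero loss.

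\subsection{Limitations}

The guarantees concern the training set on average. They do not give differential privacy, and about $\Lambda$ records may be exposed. Losses with kinks, such as those of ReLU networks, are not covered. For smooth nonpolynomial networks, Theorem~\ref{thm:smooth} gives a certificate but no a priori bound. We do not know whether the factor $\sqrt{\log(e+n/\lambda)}$ between our bounds can be removed, or whether the logarithm in \eqref{eq:Lambda} is needed when $\phi$ is constant.

\appendix

\section{A union bound over a continuum of outputs}\label{app:change}

All measures are completed, so that projections of Borel sets are measurable.

\subsection{Enlarged events}

Let $\cE\subseteq\cE'$ be Borel sets of pairs $(w,S)$. We say that $\cE'$ \emph{enlarges} $\cE$ if $(w,S)\in\cE'$ whenever $(w,S')\in\cE$ for some $S'$ that differs from $S$ in at most $d$ coordinates. Put
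\[
  \varepsilon(\cE'):=\sup_w\Pr[(w,S)\in\cE'].
\]
The instance that we need is
\begin{equation}\label{eq:events}
  \cE'_t:=\Bigl\{\bigl|\sqrt{\TPR(w,S)}-\sqrt{\bar\alpha(w)}\bigr|>t\Bigr\},\qquad
  \cE_t:=\cE'_{t+\sqrt{d/n}},
\end{equation}
where $\bar\alpha(w):=\E\,\TPR(w,S)$ for fixed $w$. Changing $d$ coordinates changes $\TPR$ by at most $d/n$, and hence its square root by at most $\sqrt{d/n}$. Thus $\cE'_t$ enlarges $\cE_t$. If the records are independent, Lemma~\ref{lem:ext-conc} gives $\varepsilon(\cE'_t)\le2e^{-nt^2}$.

\subsection{The change of variables}

\begin{lemma}[Exchange of variables]\label{lem:exchange}
Let $O\subseteq\R^r$ be open, let $g:O\times\R^r\to\R^r$ be $C^1$, and let $\mathcal R:=\{(u,x):g=0,\ \det\partial_xg\ne0\}$. For every Borel $f\ge0$,
\[
  \int_{\R^r}\sum_{u:(u,x)\in\mathcal R}f(u,x)\,dx
  =\int_O\sum_{x:(u,x)\in\mathcal R}f(u,x)\frac{|\det\partial_ug|}{|\det\partial_xg|}\,du .
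\]
\end{lemma}

\begin{proof}
By the implicit function theorem, $\mathcal R$ is a countable disjoint union of Borel pieces of $C^1$ graphs $x=\xi(u)$, with $\xi'=-(\partial_xg)^{-1}\partial_ug$. Apply the area formula (Lemma~\ref{lem:ext-area}) to each piece and sum.
\end{proof}

For a set $J$ of coordinates, let $S^{J\leftarrow x}$ be $S$ with those coordinates replaced by $x\in[-1,1]^J$, and let $\partial_J$ be the derivative in those coordinates.

\begin{lemma}[Union bound]\label{lem:union}
Let $\Psi(u,S)\in\R^r$ be $C^1$ in $u\in O\subseteq\R^r$ and in the coordinates, and let $|J|=r$. Let $\mathcal B$ be a Borel set of pairs $(u,S)$ on which $\Psi=0$ and $\det\partial_J\Psi\ne0$. Under Assumption~\ref{ass:density},
\[
  \Pr[\exists u:(u,S)\in\mathcal B]\le
  \phi^r\int_O\E\sum_{x:(u,S^{J\leftarrow x})\in\mathcal B}
  \frac{|\det\partial_u\Psi|}{|\det\partial_J\Psi|}(u,S^{J\leftarrow x})\,du .
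\]
\end{lemma}

\begin{proof}
Applying Assumption~\ref{ass:density} to the coordinates in $J$ one at a time gives
\[
  \E f(S)\le\phi^r\,\E\int_{[-1,1]^J}f(S^{J\leftarrow x})\,dx\qquad\text{for every }f\ge0 .
\]
Take $f$ to be the indicator of the event, and bound it by the number of $u$ with $(u,S^{J\leftarrow x})\in\mathcal B$. Now apply Lemma~\ref{lem:exchange} for each fixed $S$, and then Tonelli's theorem.
\end{proof}

\subsection{Smooth losses}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $N:=np$. We may assume that $d\le N$, since otherwise $\mathcal G$ is empty.

\emph{Choice of coordinates.} On $\mathcal G$, let $J$ index $d$ columns of $\partial_x\Psi(W,S)$ whose determinant has the largest absolute value. By Cramer's rule, $\partial_x\Psi=(\partial_J\Psi)\Xi$ for a matrix $\Xi$ with entries in $[-1,1]$. Since $\|\Xi\|\le\sqrt{dN}\le N$, we get $\sigma_d(\partial_J\Psi)\ge\tau/N$. Let $\mathcal B_J$ be the set of pairs $(w,S)\in\cE_t$ with $\Psi=0$, $\|w\|\le R$ and $\sigma_d(\partial_J\Psi)\ge\tau/N$. If $\mathcal G$ holds and $(W,S)\in\cE_t$, then $(W,S)$ lies in one of at most $N^d$ sets $\mathcal B_J$.

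\emph{Number of preimages.} Fix $w$, $S$ and $J$, and let $x\ne x'$ both index terms of the sum in Lemma~\ref{lem:union}. Taylor's theorem gives $(\tau/N)\|x-x'\|\le(L/2)\|x-x'\|^2$. The open balls of radius $\tau/(NL)$ around these points are therefore disjoint. Comparing volumes, the sum has at most $(1+\sqrt dNL/\tau)^d\le(2N^2L/\tau)^d$ terms.

\emph{Assembly.} Each term is at most $(NL/\tau)^d$. The sum is empty unless $(w,S)\in\cE'_t$, and $w$ ranges over a set of volume at most $(2R)^d$. Hence
\[
  \Pr[\mathcal G,\ (W,S)\in\cE_t]
  \le\Bigl(N\cdot\phi\cdot2R\cdot\frac{2N^2L}{\tau}\cdot\frac{NL}{\tau}\Bigr)^d\varepsilon(\cE'_t)
  \le2e^{\Lambda_\tau-nt^2}.
\]
Here $\bar\alpha=\FPR$. Taking $t^2=(\Lambda_\tau+\log(2/\beta))/n$ and using $d\le\Lambda_\tau$ proves the tail bound. Integrating the tail gives $\E[\gap^2\mathbf 1_{\mathcal G}]\le4(\Lambda_\tau+2)/n$. The advantage bound follows from $|\TPR-\FPR|\le2\,\gap$.
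\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
Let $l(t):=\log(1+e^{-t})$, $v_i:=Y_iX_i$ and $t_i:=\langle w,v_i\rangle$, so that $\Psi=\frac1n\sum_il'(t_i)v_i+\mu w$. Since $l'<0$ and $l''=|l'|(1-|l'|)$,
\[
  \partial_{X_i}\Psi=\frac{Y_i}{n}\bigl(l'(t_i)I+l''(t_i)v_iw^\top\bigr)
  =\frac{Y_i\,l'(t_i)}{n}\bigl(I-c_iv_iw^\top\bigr),\qquad c_i:=1-|l'(t_i)| .
\]
If $t_i\le0$, then $|l'(t_i)|\ge1/2$, $c_i\le1/2$ and $1-c_it_i\ge1$. The inverse of $I-c_iv_iw^\top$ is $I+c_iv_iw^\top/(1-c_it_i)$, which has norm at most $1+\sqrt dR/2$. This block alone gives $\sigma_d(\partial_x\Psi)\ge\tau:=1/(3n\sqrt dR)$.

The bounds $l'',|l'''|\le1/4$ show that $L=2dR^2$ is admissible. Thus $\mathcal H\subseteq\mathcal G$, and Theorem~\ref{thm:smooth} applies. When $\mu=0$, stationarity gives $\sum_il'(t_i)t_i=0$, so some $t_i$ is nonpositive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
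The objective is $F(w)+\langle z,w\rangle$, where $z:=-\frac1n\sum_iX_iV_i$ has norm at most $1$. The function $F$ depends only on the $V_i$. It satisfies $\nabla F(0)=0$ and $\mu I\preceq\nabla^2F\preceq2I$, and its Hessian is $1$-Lipschitz. Let $w_t(z)$ be the iterates and $H_t:=\partial w_t/\partial z$. Then $H_0=0$ and
\[
  H_{t+1}=\bigl(I-\tfrac12\nabla^2F(w_t)\bigr)H_t-\tfrac12I .
\]
Induction gives $\|H_t\|\le1/\mu$. Hence $w_t$ is $(1/\mu)$-Lipschitz in $z$, and $\|W\|\le1/\mu$ because $w_T(0)=0$. Subtracting the recursions at $z$ and $z'$ gives
\[
  \|H_{t+1}(z)-H_{t+1}(z')\|\le(1-\mu/2)\|H_t(z)-H_t(z')\|+\frac{\|z-z'\|}{2\mu^2},
\]
so $H_T$ is $\mu^{-3}$-Lipschitz. Lemma~\ref{lem:ext-wa} and the condition on $T$ give $\sigma_d(H_T)\ge1/4$.

For $\Psi:=w-w_T(z)$ we have $\partial_x\Psi=\frac1nH_T[V_1\cdots V_n]$. Apply Theorem~\ref{thm:smooth} with $p=1$, $R=1/\mu$, $L=\mu^{-3}$ and $\tau=s/(4\sqrt n)$.
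\end{proof}

\section{Polynomial losses}\label{app:poly}

Call a label \emph{frequent} if it occurs at least $5dD$ times in $S$. Through Section~\ref{app:onechart}, we condition on all labels and on the records whose labels are not frequent, and we assume that some label is frequent. The remaining records are independent and satisfy Assumption~\ref{ass:density}. The word ``coordinate'' refers to these records only.

Collect the moments $\frac1n\sum_{i:Y_i=y}\Phi(X_i)$ of the frequent labels into a vector $m(S)\in[-1,1]^M$, where $M\le n(2p)^D$. The equations become
\[
  \Psi(w,S)=G(w,m(S)),\qquad G(w,m):=b(w)+A(w)m,
\]
with $b$ and $A$ of class $C^1$. For every $m\in\R^M$, the map $G(\cdot,m)$ has at most $B$ regular zeros.

\subsection{Gradients of polynomials are rarely small}

\begin{lemma}[Small-ball estimate]\label{lem:smallball}
Let $q$ be a polynomial of degree at most $D$ in which some nonconstant monomial has a coefficient of absolute value at least $1$. Put $\chi:=44D^3p^2\phi$. Under Assumption~\ref{ass:density}, for every $\epsilon>0$,
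\[
  \Pr\bigl[\|\nabla q(X)\|_\infty<\epsilon\bigr]\le\chi\,\epsilon^{1/D}.
\]
\end{lemma}

\begin{proof}
\emph{One variable.} Let $f$ be a real polynomial of degree at most $D$. Since $f'/f=\sum_j1/(t-z_j)$ over its complex roots, any $t$ with $|f(t)|<\vartheta|f'(t)|$ is within $D\vartheta$ of a root. The set of such $t$ has measure at most $2D^2\vartheta$.

Now let $F$ be a vector-valued polynomial of degree at most $D$, and put $f:=\langle\gamma,F\rangle$ for a standard Gaussian vector $\gamma$. Fix $t$ with $\|F(t)\|<\vartheta\|F'(t)\|$. With probability at least $0.61-0.05>1/2$, both $|f'(t)|\ge\|F'(t)\|/2$ and $|f(t)|\le2\|F(t)\|$ hold, and then $|f(t)|<4\vartheta|f'(t)|$. By Fubini's theorem,
\begin{equation}\label{eq:onevar}
  \bigl|\{t:\|F(t)\|<\vartheta\|F'(t)\|\}\bigr|\le16D^2\vartheta .
\end{equation}

\emph{Several variables.} Some $j\ge1$ has $\|\nabla^jq(0)\|_F\ge1$. Expand $\nabla^jq$ around a point $x$ of the cube and evaluate at the origin. Since $\|x\|\le\sqrt p$,
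\begin{equation}\label{eq:taylor}
  1\le e\,p^{(D-1)/2}\max_{1\le j\le D}\|\nabla^jq(x)\|_F .
\end{equation}
Put $\theta:=e\sqrt p\,\epsilon^{1/D}$. We may assume that $\theta\le1$, since otherwise the claimed bound exceeds $1$.

Suppose that $\|\nabla q(x)\|_\infty<\epsilon$. If $\|\nabla^jq(x)\|_F\ge\theta\|\nabla^{j+1}q(x)\|_F$ held for all $1\le j<D$, the maximum in \eqref{eq:taylor} would be less than $\theta^{-D}\sqrt p\,\epsilon=e^{-D}p^{-(D-1)/2}$, a contradiction. So there are $j$ and an index $a$ with
\[
  \|\nabla^jq(x)\|_F<\theta\sqrt p\,\|\partial_a\nabla^jq(x)\|_F .
\]
Conditioning on the other entries of $X$ and using \eqref{eq:onevar}, this has probability at most $16D^2\phi\,\theta\sqrt p$ for each pair $(j,a)$. There are at most $Dp$ pairs, and $16e\le44$.
\end{proof}

A \emph{group} is a set of records containing $4D$ records of each frequent label. For a group $\mathcal I$ and a unit vector $a=(a_y)_y\in\R^M$, define
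\[
  \Gamma_{\mathcal I}(a):=\max_{i\in\mathcal I}\bigl\|\nabla\langle a_{Y_i},\Phi\rangle(X_i)\bigr\|_\infty,
  \qquad H:=\sqrt M\,\chi^D .
\]
Some entry of $a$ has absolute value at least $M^{-1/2}$. Applying Lemma~\ref{lem:smallball} to the $4D$ independent records with the corresponding label gives
\begin{equation}\label{eq:group}
  \Pr[\Gamma_{\mathcal I}(a)<\epsilon]\le(H\epsilon)^4,
  \qquad\text{and hence}\qquad
  \E\,\Gamma_{\mathcal I}(a)^{-2}\le H^2\Bigl(1+\int_1^\infty s^{-2}\,ds\Bigr)=2H^2 .
\end{equation}

\subsection{Charts for the possible outputs}

Let $\cW$ be the set of $w$ that are regular zeros of $G(\cdot,m)$ for some $m\in[-1,1]^M$. It is $\sigma$-compact and hence Borel. The rank of $A$ can vary over $\cW$, and the output can have atoms or lie on lower-dimensional sets. The next lemma treats all these cases together. By convention, $\R^0$ is a point of measure $1$ and an empty determinant equals $1$.

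\begin{lemma}[Charts]\label{lem:charts}
The set $\cW$ is a countable disjoint union of Borel sets $\varphi(\Omega)$. For each of them there are $0\le r\le d$ and an open ball $O\subseteq\R^r$ such that $\Omega\subseteq O$ is Borel and $\varphi:O\to\R^d$ is injective and $C^1$. There are also a $C^1$ map
\[
  g(u,m)=c(u)+C(u)m\in\R^r\qquad\text{with}\qquad C(u)C(u)^\top=I_r
\]
and a fixed $M\times r$ matrix $Q$ with orthonormal columns, such that $C(u)Q$ is invertible on $O$. For $u\in\Omega$ and $m\in\R^M$, we have $G(\varphi(u),m)=0$ if and only if $g(u,m)=0$.
\end{lemma}

\begin{proof}
Let $\cW_r$ be the part of $\cW$ on which $A$ has rank $r$. Fix $w_0\in\cW_r$, a regular zero of $G(\cdot,m_0)$. Choose a set $I$ of $r$ independent rows of $A(w_0)$, and let the columns of $Q$ be an orthonormal basis of their span. For $w$ near $w_0$, the matrix $A_I(w)Q$ is invertible. The equation $G_I(w,m_0+Qu)=0$ then has a unique solution $u(w)$, which is continuous in $w$ and vanishes at $w_0$.

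By the implicit function theorem, the zero set of $G$ near $(w_0,m_0)$ is a $C^1$ graph $w=\omega(m)$. Put $\varphi(u):=\omega(m_0+Qu)$ on a small ball $O$. Then $u(\varphi(u))=u$, so $\varphi$ is injective.

Let $w\in\cW_r$ be close to $w_0$. The linear system $G(w,\cdot)=0$ is consistent and has rank $r$, so it is equivalent to its subsystem $G_I(w,\cdot)=0$. Therefore $G(w,m_0+Qu(w))=0$, which gives $w=\varphi(u(w))$. Thus $\varphi(O)$ contains a relative neighborhood of $w_0$ in $\cW_r$. Define
\[
  g(u,m):=(A_IA_I^\top)^{-1/2}\,G_I(\varphi(u),m),
\]
with $A_I$ evaluated at $\varphi(u)$. Countably many of these neighborhoods cover $\cW_r$. Make them disjoint, and let the sets $\Omega$ be their preimages.
\end{proof}

For each chart and each $u\in\Omega$, put
\[
  h_u(m):=\det\partial_ug(u,m),\qquad
  \kappa(u):=\max\bigl\{|h_u(m)|:m\in[-1,1]^M,\ g(u,m)=0\bigr\}.
\]
The maximum is over a nonempty compact set, and $\kappa$ is upper semicontinuous. The function $h_u$ is a polynomial of degree at most $r$.

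\subsection{The total weight}

\begin{lemma}[Comparison with a Gaussian system]\label{lem:mass}
We have $\displaystyle\sum_{\mathrm{charts}}\int_\Omega\kappa(u)\,du\le3(9M)^dB$.
\end{lemma}

\begin{proof}
Let $\mathbf m\sim\mathcal N(0,MI_M)$, and let $\mathcal N_\Omega$ be the number of regular zeros of $G(\cdot,\mathbf m)$ in $\varphi(\Omega)$. These numbers sum to at most $B$. It therefore suffices to show that $\int_\Omega\kappa\le3(9M)^r\,\E\mathcal N_\Omega$ for each chart.

\emph{Expected number of zeros.} For $u\in\Omega$, the polynomial $m\mapsto\det\partial_wG(\varphi(u),m)$ is not identically zero on the affine space $\{g(u,\cdot)=0\}$, because $\varphi(u)\in\cW$. Hence $\varphi(u)$ is almost surely a regular zero given $g(u,\mathbf m)=0$. If $r=0$, this gives $\E\mathcal N_\Omega=1=\kappa$, as required.

If $r\ge1$, write $\mathbf m=Qx+m^\perp$, where $m^\perp$ is orthogonal to the range of $Q$. For fixed $m^\perp$, apply Lemma~\ref{lem:exchange}. Take $f$ to be the Gaussian density of $x$ times the indicator that $u\in\Omega$ and $\varphi(u)$ is a regular zero. For each $u$ exactly one $x$ solves $g=0$. Its Gaussian density, divided by $|\det C(u)Q|$, is the conditional density of $g(u,\mathbf m)$ at $0$ given $m^\perp$. Averaging over $m^\perp$ gives
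\begin{equation}\label{eq:kacrice}
  \E\mathcal N_\Omega=\int_\Omega\varrho_u\,\E\bigl[|h_u(\mathbf m)|\ \big|\ g(u,\mathbf m)=0\bigr]\,du,
\end{equation}
where $\varrho_u$ is the density of $g(u,\mathbf m)\sim\mathcal N(c(u),MI_r)$ at $0$.

\emph{Lower bound on the integrand.} Let $m^*$ attain $\kappa(u)$. Then $\|c(u)\|=\|C(u)m^*\|\le\sqrt M$, so $\varrho_u\ge e^{-1/2}(2\pi M)^{-r/2}$.

The conditional law of $\mathbf m$ is an isotropic Gaussian of variance $M$ on the affine space. Its center is the projection of the origin, which is at distance at most $\|m^*\|\le\sqrt M$ from $m^*$. After rescaling by $\sqrt M$, Lemma~\ref{lem:ext-gauss} gives
\[
  \kappa(u)\le1.53\cdot3^r(2M)^{r/4}\,\E\bigl[|h_u(\mathbf m)|\ \big|\ g(u,\mathbf m)=0\bigr].
\]
Since $1.53\sqrt e\le3$ and $3(2M)^{1/4}(2\pi M)^{1/2}\le9M$, the integrand in \eqref{eq:kacrice} is at least $\kappa(u)/(3(9M)^r)$.
\end{proof}

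\subsection{The probability of one chart}\label{app:onechart}

\begin{lemma}[One chart]\label{lem:onechart}
If $\cE'$ enlarges $\cE$, then for each chart
\[
  \Pr\bigl[\Psi(W,S)=0,\ W\in\varphi(\Omega),\ (W,S)\in\cE\bigr]
  \le\bigl(\sqrt2\,n^2pD\phi H\bigr)^d\,\varepsilon(\cE')^{1/2}\int_\Omega\kappa(u)\,du .
\]
\end{lemma}

\begin{proof}
If $r=0$, the chart is one point and the probability is at most $\varepsilon(\cE')$. Let $r\ge1$, and put $\widetilde\Psi(u,S):=g(u,m(S))$. Let $\Delta(u,S)$ be the largest absolute value of an $r\times r$ minor of $n\,\partial_x\widetilde\Psi(u,S)$. For a unit vector $v\in\R^r$, the vector $a:=C(u)^\top v$ has unit norm. The inner products of $v$ with the columns belonging to record $i$ are the entries of $\nabla\langle a_{Y_i},\Phi\rangle(X_i)$.

\emph{The rank is full.} We show that almost surely $\Delta(u,S)>0$ for all $u\in O$. It suffices to treat a closed ball $O'\subset O$. The unit vectors $C(u)^\top v$ with $u\in O'$ form a Lipschitz image of a bounded subset of $\R^{2r}$, so they have an $\epsilon$-net of size $O(\epsilon^{-2r})$. Here the implied constants do not depend on $\epsilon$.

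Fix $r$ disjoint groups. If $\Delta(u,S)=0$, then some $v$ is orthogonal to all columns. The nearest net point $a$ then has $\Gamma_{\mathcal I}(a)=O(\epsilon)$ for each of the $r$ groups. By \eqref{eq:group}, the probability of this is $O(\epsilon^{-2r}\epsilon^{4r})$. Now let $\epsilon\to0$.

\emph{A negative moment.} For a set $J$ of $r$ coordinates, let $\Delta_{-J}(u,S)$ be the largest absolute minor formed from records that do not meet $J$. Since $5dD-r\ge4Dr$, these records contain disjoint groups $\mathcal I_1,\dots,\mathcal I_r$.

Fix $u$ and select one column from each group in turn. At step $l$, take a unit vector $v_l$ orthogonal to the columns already selected, and select the column of $\mathcal I_l$ with the largest absolute inner product with $v_l$. Its distance from the span of the earlier columns is at least $\Gamma_{\mathcal I_l}(C(u)^\top v_l)$, and $v_l$ is independent of the records in $\mathcal I_l$. The absolute determinant of the selected columns is the product of these distances. Applying \eqref{eq:group} successively gives
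\begin{equation}\label{eq:negmoment}
  \E\,\Delta_{-J}(u,S)^{-2}\le(2H^2)^r .
\end{equation}

\emph{Change of variables.} Let $\mathcal B_J$ be the set of pairs $(u,S)$ such that $u\in\Omega$, $\widetilde\Psi(u,S)=0$, $(\varphi(u),S)\in\cE$, and the columns $J$ attain $\Delta(u,S)>0$. Up to a null set, the event in the lemma implies that $(u,S)\in\mathcal B_J$ for some $u$ and one of at most $(np)^r$ sets $J$.

Consider the sum in Lemma~\ref{lem:union} for $\widetilde\Psi$ and $\mathcal B_J$. Its terms are indexed by regular zeros of $r$ polynomials of degree at most $D$ in $r$ variables, so there are at most $D^r$ of them (Lemma~\ref{lem:ext-area}). Each numerator is at most $\kappa(u)$. Each denominator equals $n^{-r}\Delta(u,S^{J\leftarrow x})$, which is at least $n^{-r}\Delta_{-J}(u,S)$. The sum is empty unless $(\varphi(u),S)\in\cE'$. The probability in the lemma is therefore at most
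\[
  \sum_J(\phi Dn)^r\int_\Omega\kappa(u)\,
  \E\frac{\mathbf 1\{(\varphi(u),S)\in\cE'\}}{\Delta_{-J}(u,S)}\,du .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:negmoment}, the expectation is at most $\varepsilon(\cE')^{1/2}(\sqrt2H)^r$. The claim follows since $r\le d$.
\end{proof}

\subsection{The membership bound}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $\delta:=\sqrt{(\Lambda+\log(4/\beta))/n}$. Since $\Lambda\ge KdD\log4$, we have $\sqrt{d/n}\le\delta$ and $\sqrt{5KdD/n}\le2\delta$. If $n<5KdD$, then $8\delta>1$ and there is nothing to prove. Otherwise some label is always frequent.

\emph{The conditional bound.} Every regular root lies in $\cW$. Summing Lemma~\ref{lem:onechart} over the charts and using Lemma~\ref{lem:mass} gives, conditionally,
\[
  \Pr[W\text{ is a regular root},\ (W,S)\in\cE]
  \le B\bigl(39\,n^2pD\phi\,M^{3/2}\chi^D\bigr)^d\,\varepsilon(\cE')^{1/2}.
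\]
With $\Theta:=4npD\phi$, we have $39n^2pD\phi\le\Theta^3$, $M\le\Theta^D$ and $\chi\le\Theta^3$. The prefactor is thus at most $B\Theta^{8dD}\le e^{8\Lambda}$.

Use the events \eqref{eq:events} with $t=4\delta$, where $\bar\alpha$ is now the conditional mean. Except with probability $\sqrt2\,e^{8\Lambda-8n\delta^2}\le\beta/2$, if $W$ is a regular root then
\begin{equation}\label{eq:conditional}
  \bigl|\sqrt{\TPR(W,S)}-\sqrt{\bar\alpha(W)}\bigr|\le5\delta .
\end{equation}

\emph{Removing the conditioning.} Let $\pi$ and $\hat\pi$ be the true and empirical label frequencies, and put $\alpha_y(w):=\E[\alpha(w,Z)\mid Y=y]$. Fewer than $5KdD$ records have labels that are not frequent. Hence, for every $w$,
\[
  \Bigl|\sqrt{\bar\alpha(w)}-\sqrt{\textstyle\sum_y\hat\pi_y\alpha_y(w)}\Bigr|\le\sqrt{5KdD/n}\le2\delta .
\]
The triangle inequality in $\R^K$ and $\alpha_y\le1$ give, again for every $w$,
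\[
  \Bigl|\sqrt{\textstyle\sum_y\hat\pi_y\alpha_y(w)}-\sqrt{\FPR(w)}\Bigr|\le\bigl\|\sqrt{\hat\pi}-\sqrt\pi\bigr\| .
\]
By Lemma~\ref{lem:ext-conc} and $K\log(n+1)\le\Lambda$, the right side exceeds $\delta$ with probability at most $\beta/4$. Adding these two bounds to \eqref{eq:conditional} proves the tail bound.

Integrating the tail shows that $\gap^2$, restricted to the event that $W$ is a regular root, has expectation at most $64(\Lambda+3)/n$. The advantage bound follows.
\end{proof}

\subsection{Passing to limits}

If $W_l\to W$ in probability, then
\begin{equation}\label{eq:lsc}
  \Adv(W)\le\liminf_l\Adv(W_l).
\end{equation}
Indeed, $(W_l,Z_I)$ and $(W_l,Z')$ converge in distribution, and total variation distance is a supremum over continuous tests with values in $[0,1]$.

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Let $F_S$ be the empirical risk. By Sard's theorem, for each $S$ almost every $z\in\R^d$ makes all zeros of $\nabla F_S+z$ regular. By Fubini's theorem, there is a deterministic sequence $z_l\to0$ with this property for almost every $S$. The function $\psi=\nabla_w\ell+z_l$ satisfies Assumption~\ref{ass:poly} with $B=D^d$.

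Let $W_l$ be the zero of $\nabla F_S+z_l$ nearest to $W$, with ties broken lexicographically, and put $W_l:=0$ if there is no zero. If $W$ is a nondegenerate stationary point, then $W_l\to W$ by the implicit function theorem. If $W$ is a strict local minimizer, then $F_S>F_S(W)$ on every small sphere around $W$. For large $l$, the function $F_S+\langle z_l,\cdot\rangle$ has a local minimizer inside that sphere, so again $W_l\to W$.

In both cases $W_l$ is eventually a regular root, so the probability that it is not one tends to $0$. Apply Theorem~\ref{thm:poly} and \eqref{eq:lsc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Write $W_j=\langle c_j(W_{<j}),\hat m\rangle$, where $\hat m$ is the bounded vector of label frequencies and classwise moments, and $c_j$ is Borel. If every $c_j$ is $C^1$, the equations $w_j-\langle c_j(w_{<j}),\hat m\rangle=0$ have a unit triangular Jacobian. They have exactly one solution for every value of $\hat m$, so Theorem~\ref{thm:poly} applies with $B=1$.

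By \eqref{eq:lsc}, it remains to show that every transcript is a limit in probability of transcripts of $C^1$ analysts. We use induction on $d$; the first query is a constant. Choose a $C^1$ function $\tilde c_d$ such that $\tilde c_d(W_{<d})$ is as close as desired to $c_d(W_{<d})$ in probability. By the induction hypothesis and the continuity of $\tilde c_d$, there is a $C^1$ analyst for the first $d-1$ queries whose answers $\widetilde W_{<d}$ make $(\widetilde W_{<d},\tilde c_d(\widetilde W_{<d}))$ as close as desired to $(W_{<d},\tilde c_d(W_{<d}))$. Since $\hat m$ is bounded, the last answers are close as well.
\end{proof}

\section{The lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Draw a type $U$ uniformly from $\{1,\dots,k\}$, and draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[0,1/\phi]$. Put $X_a:=1-\xi_a$ if $a=U$ and $X_a:=-1+\xi_a$ otherwise. Assumption~\ref{ass:density} holds, and the type can be read from $X$.

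Let $s:=\lceil D/2\rceil$ and $h(t):=\Pr[\mathrm{Bin}(2s-1,t)\ge s]$. This is a polynomial of degree at most $D$, and $h(t)=1-h(1-t)\le(4t)^s$ on $[0,1]$. Hence $h((1+X_a)/2)$ is within $(2/\phi)^s$ of $\mathbf 1\{U=a\}$. For a matrix $\Xi\in[0,1]^{d\times k}$, set
\[
  q(x):=\Xi\,\bigl(h((1+x_a)/2)\bigr)_{a\le k}.
\]
The empirical minimizer is $W=\frac1n\sum_iq(X_i)$. If $\nu\in\mathbb Z^k$ is the histogram of types, then
\[
  \|nW-\Xi\nu\|_\infty\le\eta:=nk(2/\phi)^s .
\]
Since $k\le10n$ and $\sqrt\phi\ge100n^2$, we have $4\eta\le(80n^2/\phi)^s\le\phi^{-s/2}$. Thus $(4\eta)^d\le e^{-\lambda/4}$.

\emph{Decoding.} Draw the entries of $\Xi$ independently and uniformly from $[0,1]$. Two distinct histograms differ by at least $1$ in some entry, so
\[
  \Pr\bigl[\|\Xi(\nu-\nu')\|_\infty\le2\eta\bigr]\le(4\eta)^d .
\]
There are at most $\frac12\binom{n+k}{k}^2\le\frac12e^{\lambda/4}$ pairs of histograms. Some fixed $\Xi$ therefore separates all pairs by more than $2\eta$. For this $\Xi$, the output $W$ determines $\nu$.

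\emph{The attack.} Declare a record of type $a$ a member if $\nu_a>n/k$. If $k=10n$, then $\TPR=1$ and $\FPR\le0.1$. In this case $\log\binom{11n}{n}\le n\log(11e)\le3.5n$, so the choice is admissible when $n\le\lambda/28$.

If $k\le n$, the advantage of the attack is
\[
  \E\sum_a\Bigl(\frac{\nu_a}{n}-\frac1k\Bigr)_+=\frac{k}{2n}\,\E\Bigl|\nu_1-\frac nk\Bigr| .
\]
The binomial variable $\nu_1$ has variance $v\ge n/(2k)\ge1/2$, and its fourth central moment is at most $v+3v^2\le5v^2$. H\"older's inequality gives $\E|\nu_1-n/k|\ge v^{3/2}/\sqrt{5v^2}\ge\sqrt{n/(10k)}$. The advantage is therefore at least $\sqrt{k/(40n)}$.
\end{proof}

\section{External results}\label{app:external}

Besides the implicit function theorem and Sard's theorem, the proofs use the following results.

\begin{lemma}[Area formula and B\'ezout's bound]\label{lem:ext-area}
If $O\subseteq\R^r$ is open, $\xi:O\to\R^r$ is $C^1$ and $f\ge0$ is Borel, then
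\[
  \int_Of(u)\,|\det\xi'(u)|\,du=\int_{\R^r}\sum_{u\in\xi^{-1}(x)}f(u)\,dx .
\]
A system of $r$ real polynomials of degree at most $D$ in $r$ variables has at most $D^r$ regular zeros.
\end{lemma}

See \citet[Section~3.3]{evans} and \citet[Section~11.5]{bochnak}.

\begin{lemma}[Concentration of square roots]\label{lem:ext-conc}
If $\bar U$ is the average of $n$ independent variables with values in $[0,1]$, then $\Pr[|\sqrt{\bar U}-\sqrt{\E\bar U}|>t]\le2e^{-nt^2}$. If $\hat\pi$ is the empirical law of $n$ independent draws from a law $\pi$ on $K$ points, then $\Pr[\|\sqrt{\hat\pi}-\sqrt\pi\|>t]\le(n+1)^Ke^{-nt^2}$.
\end{lemma}

These are the relative-entropy bounds of \citet[Theorem~1]{hoeffding} and \citet[Theorem~11.2.1]{cover}, combined with the inequality $\mathrm{KL}(\pi'\|\pi)\ge\|\sqrt{\pi'}-\sqrt\pi\|^2$.

\begin{lemma}[Point values of a polynomial]\label{lem:ext-gauss}
Let $h$ be a polynomial of degree at most $r$ on $\R^k$, where $k\le M$ and $M\ge1$, and let $\gamma$ be a standard Gaussian vector. For $\|a\|\le1$,
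\[
  |h(a)|\le1.53\cdot3^r(2M)^{r/4}\,\E|h(\gamma)| .
\]
\end{lemma}

\begin{proof}
We use two standard facts \citep{janson}. Mehler's formula for the orthonormal Hermite polynomials $\mathsf H_{\mathbf j}$ states that, for $0<\rho<1$,
\[
  \sum_{\mathbf j}\rho^{|\mathbf j|}\mathsf H_{\mathbf j}(a)^2=(1-\rho^2)^{-k/2}e^{\rho\|a\|^2/(1+\rho)} .
\]
At $\rho=(2M)^{-1/2}$ the right side is at most $\sqrt{2e}\le1.53^2$. Expanding $h$ in this basis and using the Cauchy--Schwarz inequality gives $|h(a)|\le1.53\,\rho^{-r/2}\|h\|_2$, with norms taken under the Gaussian measure. Hypercontractivity states that $\|h\|_4\le3^{r/2}\|h\|_2$. Together with $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$, it gives $\|h\|_2\le3^r\|h\|_1$.
\end{proof}

\begin{lemma}[Jacobian of a gradient-descent iterate]\label{lem:ext-wa}
Let $F$ be twice continuously differentiable with $\mu I\preceq\nabla^2F\preceq L_0I$, where $0<\mu<L_0$, and let its Hessian be $M_0$-Lipschitz. Let $w_T(z)$ be the $T$-th iterate of gradient descent on $F+\langle z,\cdot\rangle$, with step size $1/L_0$ and started at the origin. For $T\ge1$,
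\[
  \sigma_d\Bigl(\frac{\partial w_T}{\partial z}\Bigr)\ge
  \frac1{L_0}-\frac{M_0\|\nabla F(0)+z\|}{L_0\mu^2}\,T\Bigl(1-\frac{\mu}{L_0}\Bigr)^{T-1}.
\]
\end{lemma}

This is the singular-value bound of \citet[Appendix~A]{watkins} at step size $1/L_0$, with their factor $\tilde\nu_T$ bounded by $T$.

\end{document}
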